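\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title[Null Controllability of Backward Stochastic Cascade Systems]{A Short Proof of Null Controllability for Cascade Systems of Backward Stochastic Parabolic Equations with One Distributed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boulite, Elgrou and Maniar proved that a cascade system of $n$ backward stochastic parabolic equations is null controllable by one distributed control, with an explicit bound on the cost. The diffusion matrices are uniformly elliptic and Lipschitz, and the lower order coefficients are bounded and adapted. Each subdiagonal coupling has a fixed sign and stays away from zero on a common open part of the control region. We give a short proof of this theorem, with the same cost, and of the Carleman estimate behind it. The only Carleman estimate we quote is the classical one for a single deterministic equation. We remove the noise and the $H^{-1}$ terms by subtracting the solution of a damped equation. We then remove the unobserved components by iterating one multiplicative inequality with one cut-off function.
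\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Null controllability, Backward stochastic parabolic systems, Cascade coupling, Carleman estimates.

\section{Introduction and main results}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}_{t\in[0,T]}$. As usual, the subscript in $L^p_{\mathcal F}$ indicates adapted processes, and the subscript in $L^2_{\mathcal F_t}$ indicates $\mathcal F_t$-measurable random variables. We write $|\cdot|_\infty$ for the essential supremum in $(\omega,t,x)$.

Let $G\subset\mathbb R^N$ be a bounded connected open set with $C^2$ boundary $\Gamma$, and let $G_0\subset G$ be nonempty and open, with characteristic function $\chi_{G_0}$. We put
\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0,
\]
\[
\mathcal H_T=L^2_{\mathcal F}(\Omega;C([0,T];L^2(G)))\cap L^2_{\mathcal F}(0,T;H^1_0(G)),
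\]
and we omit $dx$ and $dt$ from integrals.

For $n\ge1$, consider the system
\begin{equation}\label{sys}
\begin{cases}
dy_i+L_i(t)y_i\,dt=\Big[\displaystyle\sum_{j=1}^n\big(a_{ij}y_j+C_{ij}\cdot\nabla y_j+b_{ij}Y_j\big)+\delta_{i1}\chi_{G_0}u\Big]dt+Y_i\,dW(t)&\text{in }Q,\\
y_i=0&\text{on }\Sigma,\\
y_i(T)=y^T_i&\text{in }G,
\end{cases}
\end{equation}
where $1\le i\le n$ and $L_i(t)v=\nabla\cdot(\beta^i\nabla v)$. The Kronecker symbol $\delta_{i1}$ expresses that the control $u$ enters only the first equation. We make the following assumptions.
\begin{enumerate}[(H1)]
\item Each matrix $\beta^i$ is symmetric, with entries in $L^\infty_{\mathcal F}(\Omega;C^1([0,T];W^{1,\infty}(G)))$. There is $\beta_0>0$ such that $\beta^i\eta\cdot\eta\ge\beta_0|\eta|^2$ for all $\eta\in\mathbb R^N$.
\item The coefficients $a_{ij}$, $b_{ij}$ and the components of $C_{ij}$ belong to $L^\infty_{\mathcal F}(0,T;L^\infty(G))$, and
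\[
a_{ij}=0\quad\text{for }i>j+1,\qquad\qquad C_{ij}=0,\quad b_{ij}=0\quad\text{for }i>j.
\]
\item There are $a_0>0$ and a nonempty open set $\widetilde G_0\subset G_0$ such that, for each $2\le i\le n$, one of the inequalities $a_{i,i-1}\ge a_0$, $a_{i,i-1}\le-a_0$ holds almost everywhere in $\Omega\times(0,T)\times\widetilde G_0$.
\end{enumerate}
Let $M_0=\max_i|a_{i,i-1}|_\infty$, and let $M_1$ be a deterministic bound for the $W^{1,\infty}(Q)$ norms of the $\beta^i$. The symbol $C_0$ stands for positive constants, not always the same, determined by $n$, $G$, $\widetilde G_0$, $a_0$, $\beta_0$, $M_0$ and $M_1$. They depend neither on $T$ nor on the other coefficients.

For $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G;\mathbb R^n))$ and $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$, system \eqref{sys} has exactly one weak solution, with $y_i\in\mathcal H_T$ and $Y_i\in L^2_{\mathcal F}(0,T;L^2(G))$; see \cite{LZ,Zhou}. Our purpose is to give a short proof of the following result, which is \cite[Theorem 1.1]{BEM}.

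\begin{thm}\label{main}
Assume \textup{(H1)--(H3)}, and set
\[
K=1+T+\frac1T+\max_{i\le j}\Big(|a_{ij}|_\infty^{\frac{2}{3(j-i)+3}}+|C_{ij}|_\infty^{\frac{2}{3(j-i)+1}}+|b_{ij}|_\infty^{\frac{2}{3(j-i)+1}}+T\big(|a_{ij}|_\infty+|C_{ij}|_\infty^2+|b_{ij}|_\infty^2\big)\Big).
\]
For every $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G;\mathbb R^n))$ there is a control $\widehat u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ whose state satisfies $\widehat y(0)=0$ in $G$, $\mathbb P$-a.s., and such that
\begin{equation}\label{cost}
\E\int_{Q_0}\widehat u^{\,2}\le e^{C_0K}\,\E\int_G|y^T|^2 .
\end{equation}
\end{thm}

\begin{rmk}
Before \cite{BEM}, null controllability of \eqref{sys} was known when $L_i=\Delta$, there is no convection and $(b_{ij})$ is diagonal. This is due to Li and L\"u \cite{LiLu} for $n=2$ and to Fadili \cite{Fad23} for general $n$.
\end{rmk}

In the deterministic theory, the basic tool is the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, which Imanuvilov and Yamamoto \cite{IY} extended to sources in $H^{-1}$. Gonz\'alez-Burgos and de Teresa \cite{GT} used it to control cascade systems of any size by one force, and \cite{BEM} follows their scheme. The survey \cite{survey} describes the wider literature on coupled systems.

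For one stochastic equation, Carleman estimates go back to \cite{BRT,TZ}; see also the monograph \cite{LZ}. Liu \cite{Liu} deduced a sharper estimate from the deterministic one by duality. Baroun, Boulite, Elgrou and Maniar \cite{BBEM} used duality to allow sources in divergence form, and their estimate is the starting point of \cite{BEM}. The passage from samplewise deterministic controllability to stochastic controllability is also the subject of the recent preprint \cite{LW}.

For coupled backward stochastic equations, Fadili \cite{Fad26} has recently characterized null controllability by a rank condition, using a spectral method. That result needs constant coupling matrices and a common scalar diffusion, so it does not cover Theorem \ref{main}. We know of no proof of Theorem \ref{main} other than the one in \cite{BEM}.

Under (H2), the adjoint of \eqref{sys} is the forward system
\begin{equation}\label{adj}
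\begin{cases}
dz_i=\big(L_i(t)z_i+\nabla\cdot F_i+f_i-a_{i+1,i}z_{i+1}\big)\,dt+g_i\,dW(t)&\text{in }Q,\\
z_i=0&\text{on }\Sigma,\\
z_i(0)=z_i^0&\text{in }G,
\end{cases}
\end{equation}
where $1\le i\le n$, $a_{n+1,n}z_{n+1}=0$, and
\[
f_i=-\sum_{j\le i}a_{ji}z_j,\qquad F_i=\sum_{j\le i}C_{ji}z_j,\qquad g_i=-\sum_{j\le i}b_{ji}z_j .
\]
Each $z^0\in L^2_{\mathcal F_0}(\Omega;L^2(G;\mathbb R^n))$ gives a unique weak solution $z\in(\mathcal H_T)^n$; see \cite{Kry,LZ}. Theorem \ref{main} is the dual form of the next inequality.

\begin{prop}\label{obs}
Under \textup{(H1)--(H3)}, every solution of \eqref{adj} satisfies
\begin{equation}\label{obsineq}
\E\int_G|z(T)|^2\le e^{C_0K}\,\E\int_{Q_0}z_1^2 .
\end{equation}
\end{prop}

We obtain \eqref{obsineq} from a Carleman estimate. For $\lambda>0$, let
\begin{equation}\label{weights}
s=s(t)=\frac{\lambda}{t(T-t)},\qquad \theta=\theta(t,x)=e^{-s(t)\phi(x)},
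\end{equation}
where $\phi>0$ is the function given by Lemma \ref{det} below, and write
\[
\|v\|_m^2=\E\int_Q\theta^2s^m|v|^2,\qquad \I(d,v)=\|v\|_d^2+\|\nabla v\|_{d-2}^2 .
\]
We also set
\[
K_0=1+\frac1T+\max_{i\le j}\Big(|a_{ij}|_\infty^{\frac{2}{3(j-i)+3}}+|C_{ij}|_\infty^{\frac{2}{3(j-i)+1}}+|b_{ij}|_\infty^{\frac{2}{3(j-i)+1}}\Big),
\]
so that $K_0\le K$ and $T^2K_0\ge T+T^2$. The following statement is \cite[Theorem 1.2]{BEM}, with an explicit exponent $l$.

\begin{thm}\label{carl}
Assume \textup{(H1)--(H3)}, and let $l=4^{n-1}(9n+4)-6n-4$. There is $C_0>0$ such that, for all $\lambda\ge C_0T^2K_0$, every solution of \eqref{adj} satisfies
\begin{equation}\label{carlineq}
\sum_{i=1}^n\I\big(3(n+1-i),z_i\big)\le C_0\,\E\int_0^T\!\!\int_{\widetilde G_0}\theta^2s^lz_1^2 .
\end{equation}
\end{thm}

The proof rests on two observations.

The first concerns a single equation. Let $p$ solve the equation with the same noise and the same divergence term as $z$, but with an added damping $-\kappa s^2p$. A weighted energy identity bounds $p$, and the deterministic Carleman estimate applies to each path of $z-p$. This replaces the duality argument of \cite{BBEM}, which goes through an auxiliary optimal control problem.

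The second concerns the coupling. Arrange the unknowns in the list
\begin{equation}\label{list}
z_1,\ \nabla z_1,\ z_2,\ \nabla z_2,\ \dots,\ z_n,\ \nabla z_n .
\end{equation}
For each entry from $\nabla z_1$ to $z_n$, It\^o's formula gives an identity with the square of that entry on one side, while every term on the other side contains an earlier entry as a factor. One use of the Cauchy--Schwarz inequality then shortens the observed part of the list by one place. This replaces \cite[Lemma 2.3]{BEM}, where fifteen groups of terms are estimated separately and which is applied on a chain of nested open sets. Our version needs one cut-off function and no small parameter.

\begin{rmk}
Several ingredients are borrowed. The powers $3(n+1-i)$, Step 1 in the proof of Theorem \ref{carl}, and the idea of differentiating $z_kz_{k+1}$ come from \cite{GT,BEM}; for two equations the last idea appears in \cite{deT}. Splitting off the solution of an equation with a large zero order term is a known device for elliptic Carleman estimates \cite{KRS,RW}. Subtracting a stochastic convolution to obtain a pathwise equation is classical \cite{DZ}. Section \ref{sec3} is standard. Our contribution is the proof of Lemma \ref{stoch}, which combines these two splittings, and the multiplicative Lemma \ref{local} with its iteration.
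\end{rmk}

Section \ref{sec2} contains the proof of Theorem \ref{carl}. Proposition \ref{obs} and Theorem \ref{main} are deduced from it in Section \ref{sec3}.

\section{Carleman estimates: Proof of Theorem \ref{carl}}\label{sec2}

Fix once and for all a ball $\mathcal O\Subset\widetilde G_0$ and a function $\xi\in C_c^\infty(\widetilde G_0)$ with $0\le\xi\le1$ and $\xi=1$ on $\mathcal O$. In this section, constants may also depend on exponents called $d$ and $m$. These will take only finitely many values, determined by $n$.

We quote the classical estimate for one deterministic equation \cite{FI,IY}. The form below, with a general power $d$ and explicit dependence on $T$, is \cite[Lemma 2.3]{GT} without divergence source, after the change $t\mapsto T-t$.

\begin{lm}\label{det}
There is a positive function $\phi\in C^2(\overline G)$, depending only on $G$, $\mathcal O$, $\beta_0$ and $M_1$, with the following property. Let $d\ge3$, and let $\beta$ be a deterministic symmetric matrix with $\beta\ge\beta_0\mathrm{Id}$ and $|\beta|_{W^{1,\infty}(Q)}\le M_1$. Suppose that $q\in C([0,T];L^2(G))\cap L^2(0,T;H^1_0(G))$ solves $q_t-\nabla\cdot(\beta\nabla q)=h$ with $h\in L^2(Q)$. Then, for $\lambda\ge C_0(T+T^2)$,
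\[
\int_Q\theta^2\big(s^dq^2+s^{d-2}|\nabla q|^2\big)\le C_0\Big(\int_0^T\!\!\int_{\mathcal O}\theta^2s^dq^2+\int_Q\theta^2s^{d-3}h^2\Big).
\]
\end{lm}

We always take $\lambda\ge T+T^2$. Then $s\ge4\lambda/T^2\ge4$ and $|s'|\le (T/\lambda)s^2\le s^2$. Hence, for $m\ge0$, the weight $w=\theta^2s^m$ belongs to $C^1(\overline Q)$, vanishes at $t=0$ and $t=T$, and satisfies
\begin{equation}\label{wbounds}
w\le C_0,\qquad |w_t|\le C_0s^2w,\qquad|\nabla w|\le C_0sw .
\end{equation}

We use It\^o's product formula for weak solutions (see \cite[Chapter 2]{LZ}) in the following form. Let $v_1,v_2\in\mathcal H_T$ satisfy $dv_i=(\nabla\cdot P_i+h_i)\,dt+g_i\,dW$, where $P_i$, $h_i$, $g_i$ are adapted and square integrable. If $w\in C^1(\overline Q)$ is deterministic and vanishes at $t=0$ and $t=T$, then
\begin{equation}\label{ito}
\E\int_Q\Big[w_tv_1v_2-P_1\cdot\nabla(wv_2)-P_2\cdot\nabla(wv_1)+w\,(h_1v_2+h_2v_1+g_1g_2)\Big]=0 .
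\end{equation}
For a single process $v$ with $P=\beta\nabla v+F$, this reads
\begin{equation}\label{energy}
2\,\E\int_Qw\,\beta\nabla v\cdot\nabla v=\E\int_Q\Big[v\,\big(w_tv-2P\cdot\nabla w+2wh\big)-2wF\cdot\nabla v+wg^2\Big].
\end{equation}

\subsection{Carleman estimate for one forward stochastic equation}
The next estimate is known; see \cite[Theorem 3.3]{BBEM} for $d=3$ and \cite[Lemma 2.2]{BEM}. We prove it directly from Lemma \ref{det}.

\begin{lm}\label{stoch}
Let $L$ be one of the operators $L_i$ and let $d\ge3$. Suppose that $z\in\mathcal H_T$ solves
\[
dz=(Lz+\nabla\cdot F+h)\,dt+g\,dW(t),
\]
where $h$, $g$ and the components of $F$ lie in $L^2_{\mathcal F}(0,T;L^2(G))$. Then, for $\lambda\ge C_0(T+T^2)$,
\begin{equation}\label{stochineq}
\I(d,z)\le C_0\big(\|\xi z\|_d^2+\|h\|_{d-3}^2+\|F\|_{d-1}^2+\|g\|_{d-1}^2\big).
\end{equation}
\end{lm}

\begin{proof}
The weights are bounded, so for fixed $z(0)$ and $h$ both sides of \eqref{stochineq} depend continuously on $(F,g)$ in $L^2$. We may therefore assume that $F$ and $g$ vanish for $t\notin[\varepsilon,T-\varepsilon]$, for some $\varepsilon>0$.

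For a constant $\kappa\ge1$, let $p$ solve
\[
dp=(Lp-\kappa s^2p+\nabla\cdot F)\,dt+g\,dW(t),\qquad p=0\ \text{ on }\Sigma\text{ and for }t\le\varepsilon .
\]
Explicitly, for $t\ge\varepsilon$ we have $p=\rho\widetilde p$, where $\rho(t)=\exp(-\kappa\int_\varepsilon^ts^2)$ and $\widetilde p$ solves the undamped problem with sources $F/\rho$ and $g/\rho$. Since $(s^2\rho)'\le(2s^3-\kappa s^4)\rho\le0$, the function $s^2\rho$ is bounded on $[\varepsilon,T)$. Thus $p\in\mathcal H_T$ and $s^2p\in L^2_{\mathcal F}(0,T;L^2(G))$.

Apply \eqref{energy} to $p$ with $w=\theta^2s^{d-1}$, and move the damping term to the left. By \eqref{wbounds} and Young's inequality,
\begin{align*}
2\beta_0\|\nabla p\|_{d-1}^2+2\kappa\|p\|_{d+1}^2
&\le C_0\,\E\int_Qw\Big[s^2p^2+s|p|\big(|\nabla p|+|F|\big)+|F||\nabla p|+g^2\Big]\\
&\le\beta_0\|\nabla p\|_{d-1}^2+C_0\big(\|p\|_{d+1}^2+\|F\|_{d-1}^2+\|g\|_{d-1}^2\big).
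\end{align*}
The last constant does not depend on $\kappa$. Fixing $\kappa$ at least as large as it, we obtain
\begin{equation}\label{pest}
\I(d,p)\le\I(d+1,p)\le C_0\big(\|F\|_{d-1}^2+\|g\|_{d-1}^2\big).
\end{equation}

Almost every path of $q=z-p$ is a weak solution of $q_t-Lq=h+\kappa s^2p$. Lemma \ref{det} applies to each such path, with the same weight and the same constant. Taking expectations gives
\[
\I(d,q)\le C_0\big(\|\xi q\|_d^2+\|h\|_{d-3}^2+\|p\|_{d+1}^2\big).
\]
Since $z=p+q$ and $\|\xi q\|_d\le\|\xi z\|_d+\|p\|_d$, this and \eqref{pest} prove \eqref{stochineq}.
\end{proof}

\subsection{Proof of Theorem \ref{carl}}
From now on $z$ solves \eqref{adj}, which we write as
\[
dz_i=(\nabla\cdot P_i+h_i)\,dt+g_i\,dW(t),\qquad P_i=\beta^i\nabla z_i+F_i,\qquad h_i=f_i-a_{i+1,i}z_{i+1}.
\]
Let $\lambda\ge\tau T^2K_0$, where $\tau\ge1$ will be chosen later. Then $K_0\le s/\tau$, so the definition of $K_0$ gives
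\begin{equation}\label{coef}
|a_{ji}|^2\le\tau^{-1}s^{3(i-j)+3},\qquad |C_{ji}|^2,\ |b_{ji}|^2\le\tau^{-1}s^{3(i-j)+1}\qquad(j\le i).
\end{equation}
Denote by $V_r$ the Euclidean norm of the first $r$ entries of the list \eqref{list}:
\[
V_0=0,\qquad V_{2k-1}^2=V_{2k-2}^2+z_k^2,\qquad V_{2k}^2=V_{2k-1}^2+|\nabla z_k|^2,\qquad V=V_{2n}.
\]
By \eqref{coef}, all the coefficients of \eqref{adj} are bounded by $C_0s^{3n/2}$. The cascade structure therefore gives
\begin{equation}\label{struct}
|f_k|+|F_k|+|g_k|\le C_0s^{3n/2}V_{2k-1},\qquad|P_k|\le C_0s^{3n/2}V_{2k},\qquad|h_k|\le C_0s^{3n/2}V .
\end{equation}

\begin{lm}\label{local}
For $m\ge0$ and $1\le r\le2n-2$,
\begin{equation}\label{localineq}
\|\xi V_{r+1}\|_m^2\le C_0\,\|\xi V_r\|_{2m+6n+4}\,\|V\|_0 .
\end{equation}
\end{lm}

\begin{proof}
Take $w=\xi^2\theta^2s^m$. By \eqref{wbounds}, $w+|w_t|+|\nabla w|\le C_0\,\xi\theta^2s^{m+2}$. Put
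\[
R=\xi\theta^2s^{m+3n+2}\,V_rV .
\]
Call a product \emph{admissible} if it has three factors: one of $w$, $w_t$, $\nabla w$, a factor bounded by $C_0s^{3n/2}V_r$, and a factor bounded by $C_0s^{3n/2}V$. Every admissible product is bounded by $C_0R$.

\emph{Case $r=2k-1$.} The next entry of the list is $\nabla z_k$. Identity \eqref{energy} for $z_k$ is
\[
2\,\E\int_Qw\,\beta^k\nabla z_k\cdot\nabla z_k=\E\int_Q\Big[z_k\big(w_tz_k-2P_k\cdot\nabla w+2wh_k\big)-2wF_k\cdot\nabla z_k+wg_k^2\Big].
\]
Each term on the right contains $z_k$, $F_k$ or $g_k$, so it is admissible by \eqref{struct}. By (H1), the left side is at least $2\beta_0\,\E\int_Qw|\nabla z_k|^2$.

\emph{Case $r=2k$.} The next entry is $z_{k+1}$. Identity \eqref{ito} for $z_k$ and $z_{k+1}$ is
\begin{align*}
\E\int_Qw\,a_{k+1,k}z_{k+1}^2=\E\int_Q\Big[&w_tz_kz_{k+1}-P_k\cdot\nabla(wz_{k+1})-P_{k+1}\cdot\nabla(wz_k)\\
&+w\,\big(f_kz_{k+1}+h_{k+1}z_k+g_kg_{k+1}\big)\Big].
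\end{align*}
Once the two gradients are expanded, each term on the right contains $z_k$, $\nabla z_k$, $P_k$, $f_k$ or $g_k$, so it is admissible by \eqref{struct}. By (H3), the absolute value of the left side is at least $a_0\,\E\int_Qwz_{k+1}^2$.

In both cases $\E\int_Qw\,(V_{r+1}^2-V_r^2)\le C_0\,\E\int_QR$. Also $wV_r^2\le R$. Hence $\|\xi V_{r+1}\|_m^2\le C_0\,\E\int_QR$, and \eqref{localineq} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{carl}]
Set $d_i=3(n+1-i)$, $I_i=\I(d_i,z_i)$ and $I_{n+1}=0$. The left side of \eqref{carlineq} is $S=I_1+\dots+I_n$, which is finite by \eqref{wbounds}.

\emph{Step 1: observing all the components.} Since $d_i+3(i-j)=d_j$, the bounds \eqref{coef} give
\[
\|f_i\|_{d_i-3}^2+\|F_i\|_{d_i-1}^2+\|g_i\|_{d_i-1}^2\le C_0\tau^{-1}S .
\]
Moreover $\|a_{i+1,i}z_{i+1}\|_{d_i-3}^2\le M_0^2I_{i+1}$. For $\tau$ large, Lemma \ref{stoch} applied to $z_i$ with $d=d_i$ thus yields
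\[
I_i\le C_0\big(\|\xi z\|_{3n}^2+I_{i+1}+\tau^{-1}S\big),\qquad1\le i\le n .
\]
Using this for $i=n,n-1,\dots,1$ in turn, we get $S\le C_0(\|\xi z\|_{3n}^2+\tau^{-1}S)$, with $C_0$ independent of $\tau$. Fix $\tau\ge2C_0$. Since $|z|\le V_{2n-1}$,
\begin{equation}\label{start}
S\le C_0\|\xi V_{2n-1}\|_{3n}^2 .
\end{equation}

\emph{Step 2: shortening the list.} Suppose that $S\le C_0\|\xi V_{r+1}\|_m^2$ for some $m\ge0$ and $1\le r\le 2n-2$. Because $s\ge1$, we have $\|V\|_0^2\le S$. Lemma \ref{local} then gives
\[
S\le C_0\|\xi V_r\|_{2m+6n+4}\,S^{1/2},\qquad\text{and so}\qquad S\le C_0\|\xi V_r\|_{2m+6n+4}^2 .
\]
Start from \eqref{start} and repeat this $2n-2$ times. The number $m+6n+4$ starts at $9n+4$ and doubles at each step, so the final exponent is $l$. Since $V_1=|z_1|$, we arrive at $S\le C_0\|\xi z_1\|_l^2$, which implies \eqref{carlineq}.
\end{proof}

\section{Null controllability result: Proof of Theorem \ref{main}}\label{sec3}

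\begin{proof}[Proof of Proposition \ref{obs}]
Let $\mathcal E(t)=\E\int_G|z(t)|^2$, and take $\lambda=C_0T^2K_0$ in Theorem \ref{carl}. On $(T/4,3T/4)$ we have $1\le s\le C_0K_0$, so $\theta^2\ge e^{-C_0K_0}$ there. On all of $Q$ we have $\theta^2s^l\le C_0$. Therefore
\begin{equation}\label{middle}
\int_{T/4}^{3T/4}\mathcal E(t)\le C_0e^{C_0K_0}\,\E\int_{Q_0}z_1^2 .
\end{equation}
By It\^o's formula, $\mathcal E$ is absolutely continuous. Using $2|F_i||\nabla z_i|\le2\beta_0|\nabla z_i|^2+|F_i|^2/(2\beta_0)$, we find
\begin{align*}
\mathcal E'&=\sum_{i=1}^n\E\int_G\big(-2\beta^i\nabla z_i\cdot\nabla z_i-2F_i\cdot\nabla z_i+2h_iz_i+g_i^2\big)\\
&\le C_0\Big(1+\max_{i\le j}\big(|a_{ij}|_\infty+|C_{ij}|_\infty^2+|b_{ij}|_\infty^2\big)\Big)\mathcal E\le\frac{C_0K}{T}\,\mathcal E .
\end{align*}
Thus $\mathcal E(T)\le e^{C_0K}\mathcal E(t)$ for all $t\in[0,T]$. Average this over $(T/4,3T/4)$ and use \eqref{middle}. Since $1+1/T\le K_0\le K$, we obtain \eqref{obsineq}.
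\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $(y,Y)$ solves \eqref{sys} and $z$ solves \eqref{adj}, It\^o's formula gives
\begin{equation}\label{dual}
\E\int_Gy^T\cdot z(T)-\E\int_Gy(0)\cdot z^0=\E\int_{Q_0}uz_1 .
\end{equation}
As $z^0$ varies, the restrictions $z_1|_{Q_0}$ form a subspace of $L^2_{\mathcal F}(0,T;L^2(G_0))$. By \eqref{obsineq}, the linear functional
\[
z_1|_{Q_0}\longmapsto\E\int_Gy^T\cdot z(T)
\]
is well defined on this subspace, and its squared norm is at most $e^{C_0K}\,\E\int_G|y^T|^2$. The Riesz theorem, applied in the closure of the subspace, represents it by some $\widehat u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ satisfying \eqref{cost}. With $u=\widehat u$, identity \eqref{dual} says that $\E\int_G\widehat y(0)\cdot z^0=0$ for every $z^0$. Hence $\widehat y(0)=0$.
\end{proof}

\section{Conclusion}
Under (H1)--(H3), the null controllability theorem of \cite{BEM}, its cost estimate and its Carleman estimate all follow from the scalar deterministic Carleman estimate and It\^o's product formula. A damped auxiliary equation takes care of the noise and the convection terms. The coupling is handled by the single inequality \eqref{localineq}, which is also the only place where the sign condition (H3) is used.

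\end{document}
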